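# Rough Wavelets in Linear Density Estimation for Associated Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how regular the scaling function of a wavelet linear density estimator must be when the observations are associated with covariance tail sums $O(n^{-\alpha})$, $0<\alpha<2$. The density is assumed to be bounded, supported in $[0,1]$ and bounded away from zero on some interval. The worst-case integrated variance has the same order as for a smooth wavelet if and only if the scaling function lies in the interpolation space $(L_1,\mathrm{Lip})_{1/(1+\alpha),2}$. This means $\alpha>1$ for the Haar wavelet and $\alpha>\alpha_0\approx0.291$ for the Daubechies wavelet with four coefficients. If the density is bounded away from zero on $[0,1]$, the same space characterizes the square integrable $g$ for which $\sum g(X_i)$ obeys the central limit theorem with norming $\sqrt N$ for all stationary sequences of this kind.

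## 1 Introduction

Random variables $X_1,X_2,\ldots$ are called *associated* if
$$Cov(F(X_1,\ldots,X_N),G(X_1,\ldots,X_N))\ge0$$
for every $N$ and all bounded coordinatewise nondecreasing $F$ and $G$ (Esary, Proschan and Walkup (1967)). Their dependence is controlled by their covariances, and this control passes to $g(X_i)$ through a bound on the derivative of $g$. See Bulinski and Shashkin (2007) for the general theory.

Prakasa Rao (2003) bounded the $L_p$-losses of the wavelet linear estimator of the marginal density when the covariance tail sums are $O(n^{-\alpha})$. His scaling function is at least twice continuously differentiable, and its derivative enters through inequalities of Newman (1984) and Shao and Yu (1996). This excludes the two simplest wavelets, those of Haar and of Daubechies with four coefficients. For independent observations no such smoothness is needed (Härdle et al. (1998)). We ask whether association really calls for smoothness of the wavelet and, if so, exactly how much.

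Ragache and Wintenberger (2006) and Gannaz and Wintenberger (2010) studied density estimation under related covariance conditions, using Lipschitz kernels or wavelets and bounds on joint densities. Dedecker and Merlevède (2017) treated histograms under a coefficient defined through conditional distribution functions. For associated variables with bounded densities, Bagai and Prakasa Rao (1991) bounded covariances of indicators of half-lines by a multiple of $Cov(X_i,X_l)^{1/3}$. Demichev (2014) improved the exponent to $1/2$, up to a logarithmic factor, which gives the central limit theorem for such indicators when $\alpha>1$. We know of no earlier necessary and sufficient condition for a general function.

We obtain one for $0<\alpha<2$ (Theorem 3.7). Its role is comparable to that of the quantile condition of Doukhan, Massart and Rio (1994) under strong mixing, but it concerns smoothness. We then show that the same condition decides which wavelets lose nothing in worst-case integrated variance (Theorem 3.8). Below their thresholds, the Haar and Daubechies estimators lose a power of $N$, which we compute (Corollary 3.9). Nothing is assumed about joint densities.

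## 2 Preliminaries

Fix positive constants $\alpha,C_0,B$ and put $\beta=1+\alpha$. We use the following conditions.

(A1) The sequence $\{X_n\}$ is associated, each $X_n$ has density $f$, and
$$u(n)=\sup_i\sum_{|l-i|\ge n}Cov(X_i,X_l)\le C_0n^{-\alpha},\qquad n\ge1.$$

(A2) The density $f$ vanishes outside $[0,1]$ and $f\le B$.

(A3) We have $f\ge b>0$ on a nondegenerate closed interval $I_0\subset[0,1]$.

Condition (A2) is in force throughout, while (A3) is needed only for lower bounds. Let $\mathcal A(f)$ be the class of sequences satisfying (A1). Write $S_A(g)=\sum_{i\in A}g(X_i)$, and $S_N(g)$ when $A=\{1,\ldots,N\}$. A *block* is a set of consecutive indices. The letters $c,C$ denote positive constants that may change from line to line.

Let $\phi\in L_2(R)$ be a real scaling function with orthonormal integer translates, vanishing outside $[-\delta,\delta]$ for an integer $\delta\ge1$. It need not be continuous. For $j\ge0$, put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$ and let $P_j$ be the orthogonal projection on the span of these functions. The wavelet linear estimator is
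$$\hat f_{N,j}=\sum_k N^{-1}S_N(\phi_{j,k})\,\phi_{j,k}.$$
Its mean is $P_jf$, and its worst-case integrated variance is
$$V(N,j)=\sup_{\mathcal A(f)}E\|\hat f_{N,j}-P_jf\|_2^2=\sup_{\mathcal A(f)}\sum_kVar(N^{-1}S_N(\phi_{j,k})).\tag{2.1}$$

For an integrable function $g$ on a compact interval $I$, define
$$K(t,g)=\inf_v\Big\{\int_I|g-v|+t\,\mathrm{Lip}(v)\Big\},\qquad [g]_\alpha^2=\sum_{n\ge1}K(n^{-\beta/2},g)^2,\tag{2.2}$$
where $v$ runs over the Lipschitz functions on $I$. For the scaling function we always take $I=[-\delta-1,\delta+1]$. The function $K(\cdot,g)$ is nondecreasing and concave, tends to zero at zero, and is positive unless $g$ is constant.

Put $t_m=2^{-m\beta/2}$ and $K_m=K(t_m,g)$ for $m\ge0$. By monotonicity,
$$\sum_{n\le R}K(n^{-\beta/2},g)^2\asymp\sum_{2^m\le R}2^mK_m^2,\qquad 1\le R\le\infty.\tag{2.3}$$
Thus $[g]_\alpha<\infty$ means that $g\in(L_1,\mathrm{Lip})_{1/\beta,2}$ (Bergh and Löfström (1976)). We say that $g$ has *index* $\theta$ if $K(t,g)\asymp t^\theta$ for $0<t\le1$.

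We use two results of Newman (1984) on bounded associated sequences (see also Bulinski and Shashkin (2007)).

(N1) If $\tilde F\pm F$ and $\tilde G\pm G$ are bounded coordinatewise nondecreasing functions of the sample, then $|Cov(F,G)|\le Cov(\tilde F,\tilde G)$.

(N2) If the sequence is strictly stationary with summable covariances and $v$ is Lipschitz, then $N^{-1/2}(S_N(v)-ES_N(v))$ converges in law to a centred normal variable with variance $\lim N^{-1}Var\,S_N(v)$.

A *$(J,a,\Lambda)$-family* consists of $J$ functions $g_k$ on the real line, some possibly zero, which vanish outside pairwise disjoint bounded open intervals and satisfy $\|g_k\|_1\le a$ and $\mathrm{Lip}(g_k)\le\Lambda$. Put $\tilde g_k(x)=\int_{-\infty}^x|g_k'|$. For two families $(g_k)$ and $(h_k)$ with Lipschitz bounds $\Lambda$ and $\Lambda'$,
$$\sum_k|Cov(g_k(X_i),h_k(X_l))|\le\sum_kCov(\tilde g_k(X_i),\tilde h_k(X_l))\le\Lambda\Lambda'Cov(X_i,X_l).\tag{2.4}$$
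The first step is (N1). For the second, add the nonnegative cross terms and apply (N1) to $\sum\tilde g_k$ and $\sum\tilde h_k$, whose Lipschitz constants are at most $\Lambda$ and $\Lambda'$.

## 3 Main Results

We begin with upper bounds. The main step is to control sums over blocks by the $L_1$-norm of a function, with only a small power of its Lipschitz constant. It rests on the following majorization.

**Lemma 3.1** Let $(g_k)$ be a nonnegative $(J,1,\Lambda)$-family and let $M\ge1$. There are seven nonnegative $(J,1,\Lambda/M^2)$-families such that, for every finite positive measure $\mu$ and every $y\ge0$,
$$\sum_k\Big(\int g_k\,d\mu-3My\Big)_+\le3M\sum_G\Big(\int G\,d\mu-y\Big)_+,$$
where $G$ runs over the members of the seven families.

**Proof:** Comparison with a triangle shows that $g_k\le\sqrt\Lambda$. Put $w=M/\sqrt\Lambda$.

If the interval carrying $g_k$ has length at least $w$, use the majorant
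$$g_k^*(x)=\sup_{x'}\{g_k(x')-(\Lambda/M)|x-x'|\}.$$
For $s>0$, the set $\{g_k^*>s\}$ is a union of intervals with centres $x'$ and radii $M(g_k(x')-s)/\Lambda$. Each of these, shrunk by the factor $M$ about its centre, lies in a component of $\{g_k>s\}$. Hence $\{g_k^*>s\}$ is covered by the $M$-fold dilates of these components, and $\int g_k^*\le M$. Also, $g_k^*$ vanishes at distance $w$ or more from the original interval. Taking every third of these intervals from left to right gives three collections of majorants carried by disjoint intervals.

Group the remaining functions according to the interval $[\ell w,(\ell+1)w)$ containing the left endpoint of their interval. The sum of a nonempty group is dominated by the trapezoidal function which equals $\sqrt\Lambda$ on $[\ell w,(\ell+2)w]$ and vanishes outside $((\ell-1)w,(\ell+3)w)$. Its integral is $3M$. The residues of $\ell$ modulo 4 give four more collections.

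All these majorants are $(\Lambda/M)$-Lipschitz. Divide them by $3M$ and use $\sum(x_k-y)_+\le(\sum x_k-y)_+$ for $x_k,y\ge0$. ∎

**Lemma 3.2** Suppose that (A1) holds with $\alpha<2$, and let $\rho>1/3$. For every $(J,a,\Lambda)$-family and every block $A$ with $|A|\le n$,
$$\sum_kE\,S_A(g_k)^2\le Cn^2Ja^2\Big(1+\frac{\Lambda^2}{Ja^2n^\beta}\Big)^\rho,\tag{3.1}$$
where $C$ depends only on $\alpha,C_0,B,\rho$.

**Proof:** We may assume that $g_k\ge0$, that $a=1$ and that $n$ is a power of 2. Put $D=4B+4$, $z=\Lambda^2/(Jn^\beta)$ and
$$e(n,\Lambda)=\sup\frac1J\sum_kE(n^{-1}S_A(g_k)-D)_+,$$
the supremum being over nonnegative $(J,1,\Lambda)$-families and blocks with $|A|\le n$. Clearly $e\le B$. Since $\sum g_k\le\sqrt\Lambda$, we have $e=0$ for $\Lambda\le1$ and $e\le\sqrt\Lambda/J$ otherwise. Hence
$$e(n,\Lambda)\le\min(B,zn^\beta).\tag{3.2}$$
Lemma 3.1 gives
$$\frac1J\sum_kE(n^{-1}S_A(g_k)-3DM)_+\le21M\,e(n,\Lambda/M^2).\tag{3.3}$$

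We now derive a recursion for $e$. Let $d$ be a power of 2 with $2\le d\le n$. Cover $A$ by $d$ adjacent blocks of length $n/d$, and let $A_1,\ldots,A_d$ be their intersections with $A$. For fixed $k$, put
$$W_r=(d/n)S_{A_r}(g_k),\qquad Y_r=d^{-1}\min(W_r,3DM).$$
Let $Z_0$ and $Z_1$ be the sums of the $Y_r$ over even and odd $r$. Then
$$(n^{-1}S_A(g_k)-D)_+\le\frac1d\sum_r(W_r-3DM)_++(Z_0-D/2)_++(Z_1-D/2)_+.\tag{3.4}$$

Let $Z$ be $Z_0$ or $Z_1$, and let $Z^*$ be the corresponding sum of independent copies of its summands. Let $\Psi$ be the convolution of $(x-D/2)_+$ with $(1-|x|)_+$, so that
$$(x-D/2)_+\le\Psi(x)\le(x-2B-1)_+.$$
The summands lie in $[0,\kappa]$, where $\kappa=3DM/d$, and $EZ^*\le B$. Since $e^x\le1+2x$ on $[0,1]$, we get $Ee^{Z^*/\kappa}\le e^{2B/\kappa}$. Therefore $E\Psi(Z^*)\le\kappa e^{-1/\kappa}$.

The function $\Psi''$ is a translate of $(1-|x|)_+$, which is the characteristic function of a probability law. Integrating this representation twice and using $EZ=EZ^*$, we obtain
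$$|E\Psi(Z)-E\Psi(Z^*)|\le\sup_{s\ne0}\frac{|Ee^{\mathrm isZ}-Ee^{\mathrm isZ^*}|}{s^2}\le\frac4{n^2}\sum_{i\in A}\sum_{l\ge i+n/d}Cov(\tilde g_k(X_i),\tilde g_k(X_l)).$$
The last step is Newman's argument: split off one summand at a time and apply (N1) to the real and imaginary parts. By (2.4) and (A1), the average over $k$ of the right side is at most $4C_0zd^\alpha$. Applying (3.3) to the blocks $A_r$ in (3.4), we find that
$$e(n,\Lambda)\le21M\,e(n/d,\Lambda/M^2)+2\kappa e^{-1/\kappa}+8C_0zd^\alpha.\tag{3.5}$$

Since $\beta<3$, there are $\gamma\in(1/2,1)$ and $\zeta\in(0,1)$ with
$$\gamma/(4\gamma-1)\le\rho,\qquad\beta\gamma<\zeta(4\gamma-1).$$
We show by induction on $n$ that $e(n,\Lambda)\le C_*z^\gamma$ for all $\Lambda$. For $z\ge z_0$, where $z_0<1$ is fixed below, this follows from (3.2) if $C_*\ge Bz_0^{-\gamma}$. For $z<z_0$, take $M=d^\zeta$, where $d\ge2$ is the power of 2 satisfying
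$$z^{-(1-\gamma)/\beta}\le d<2z^{-(1-\gamma)/\beta}.$$
If $n<d$, which includes $n=1$, then (3.2) gives $e\le8z^\gamma$. Otherwise the induction hypothesis bounds the first term in (3.5) by
$$21MC_*(zd^\beta M^{-4})^\gamma=21\,d^{\beta\gamma-\zeta(4\gamma-1)}C_*z^\gamma\le C_*z^\gamma/2,$$
provided that $z_0$ is small, independently of $C_*$. The other two terms are $O(z^\gamma)$, because $\kappa$ is bounded by a multiple of a positive power of $z$ and $zd^\alpha\le8z^\gamma$. A large $C_*$ closes the induction.

By (3.3) with $M=y/(3D)$, the average over $k$ of $E(n^{-1}S_A(g_k)-y)_+$ is now at most $Cz^\gamma y^{1-4\gamma}$ for $y\ge3D$. It is at most $B$ for all $y\ge0$. Use $E\xi^2=2\int_0^\infty E(\xi-y)_+\,dy$ for $\xi\ge0$, and split the integral at $y=3D(1+z)^{\gamma/(4\gamma-1)}$. This gives (3.1). ∎

Next we show that functions belonging to different time scales are almost orthogonal.

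**Lemma 3.3** Suppose that (A1) holds with $\alpha<2$. Let $1/3<\rho<1/\beta$, $L\ge1$ and $L_m=2^mL$. For $m\ge0$, let $(g_{m,k})_k$ be a $(J,a_mJ^{-1/2},a_mL_m^{\beta/2})$-family, and suppose that $g_k=\sum_mg_{m,k}$ in $L_1[0,1]$. Then
$$\sum_kVar\frac{S_N(g_k)}N\le C\sum_{L_m\le N}\frac{a_m^2L_m}N+C\Big\{\sum_{L_m>N}a_m\Big(\frac{L_m}N\Big)^{\beta\rho/2}\Big\}^2\le\frac{C'}N\sum_ma_m^2L_m.\tag{3.6}$$

**Proof:** Put $\nu=(1-\beta\rho)/2>0$ and
$$\Gamma_A(m,m')=\sum_kCov(S_A(g_{m,k}),S_A(g_{m',k})),\qquad\sigma_m(n)^2=\sup_{|A|\le n}\Gamma_A(m,m),$$
where $A$ runs over blocks. Lemma 3.2 gives
$$\sigma_m(n)^2\le Cna_m^2L_m(n/L_m)^{2\nu},\qquad n\le2L_m.\tag{3.7}$$
With the triangle inequality, this handles the terms with $L_m>N$.

Let $w_n(x)=(1-|x|/n)_+$. If the term $(i,l)$ of the double sum $\Gamma_A$ is multiplied by $w_n(i-l)$, the result is $n^{-1}\sum_r\Gamma_{A\cap[r,r+n)}$, with at most $|A|+n$ nonzero summands. The weight $2w_{2n}-w_n$ lies in $[0,1]$ and equals 1 on $[-n,n]$. Insert this weight and bound the remainder by (2.4). For $n\le|A|$, this yields
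$$|\Gamma_A(m,m')|\le C|A|\big\{n^{-1}\sigma_m(2n)\sigma_{m'}(2n)+a_ma_{m'}(L_mL_{m'})^{\beta/2}n^{-\alpha}\big\}.$$

The choice $m=m'$, $n=\lfloor L_m\rfloor$, together with (3.7), shows that $\sigma_m(n)^2\le Cna_m^2L_m$ for all $n$. For $m\le m'$ with $L_{m'}\le N$, take $A=\{1,\ldots,N\}$ and $n=\lfloor L_m^{1/4}L_{m'}^{3/4}\rfloor$. Using (3.7) for $\sigma_{m'}$, we get
$$|\Gamma_A(m,m')|\le CNa_ma_{m'}(L_mL_{m'})^{1/2}\,2^{-(m'-m)\min(\nu,\alpha)/4}.$$
Summation proves the first inequality in (3.6) for finite sums, and Fatou's lemma extends it to the series. The second is the Cauchy–Schwarz inequality, since $\beta\rho<1$. ∎

The families are supplied by the usual decomposition of interpolation theory.

**Lemma 3.4** (i) If $g\in L_1[0,1]$, then $g=\text{const}+\sum_{m\ge0}g^{(m)}$ in $L_1[0,1]$, where the $g^{(m)}$ are compactly supported functions on the real line with
$$\|g^{(m)}\|_1\le CK_m,\qquad\mathrm{Lip}(g^{(m)})\le CK_m/t_m.\tag{3.8}$$
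(ii) For $g=\phi$, we have $\phi=\sum_mg^{(m)}$ in $L_1(R)$, where (3.8) holds and each $g^{(m)}$ vanishes outside $I$.

**Proof:** We may assume that $g$ is not constant. Choose $v_m$ with $\int_I|g-v_m|+t_m\mathrm{Lip}(v_m)\le2K_m$, and let $v_{-1}$ be a constant equal to some value of $v_0$. By concavity of $K$, the differences $v_m-v_{m-1}$ satisfy (3.8) on $I$. Averaging over subintervals of length $\sqrt{t_m}$ shows that they are bounded by $CK_m/\sqrt{t_m}$.

For (i), continue them linearly to zero over a distance $\sqrt{t_m}$ on both sides of $I$. For (ii), note that $|v_{-1}|\le CK_0$, because $\phi$ vanishes on $[\delta,\delta+1]$. We may thus replace $v_{-1}$ by zero. Now multiply each difference by the trapezoidal function equal to 1 on $[-\delta,\delta]$ and 0 outside $I$. ∎

We turn to lower bounds. The extremal sequences are compositions of random increasing maps, in which the smaller displacements persist for longer times.

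**Lemma 3.5** Let $\alpha>0$ and assume (A3). There are $\eta\in(0,1)$ and $c>0$, depending only on $\alpha,C_0,b,B$, with the following property.

Let $g\in L_2(I)$ be nonconstant, let $0<h\le1$, and let $I_k=h(I+k)$ be at most $1/h$ subintervals of $I_0$ with disjoint interiors. Put $g_k(x)=h^{-1/2}g(x/h-k)$ on $I_k$ and $g_k=0$ elsewhere, and let $L_m=2^mh^{-3/\beta}$. Call a set $\mathcal M$ of nonnegative integers *sparse* if $K_{m'}\le\eta K_m$ for all $m<m'$ in $\mathcal M$. For every sparse $\mathcal M$ there is a strictly stationary sequence in $\mathcal A(f)$ such that, for all $N$ and $k$,
$$Var(N^{-1}S_N(g_k))\ge ch\sum_{m\in\mathcal M}K_m^2\min(1,L_m/N).\tag{3.9}$$

**Proof:** Apply the Hahn–Banach theorem to the seminorm $K(t_m,\cdot)$ on $L_1(I)$. It gives $\xi$ with $|\xi|\le1$, $\int g\xi=K_m$ and $|\int v\xi|\le t_m\mathrm{Lip}(v)$ for all Lipschitz $v$. Thus $\xi$ has a primitive which vanishes at both ends of $I$ and has $L_1$-norm at most $t_m$. Either its positive or its negative part is a function $\Xi_m\ge0$, vanishing outside $I$, with
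$$|\Xi_m'|\le1,\qquad\int\Xi_m\le t_m,\qquad\Big|\int g\,\Xi_m'\Big|\ge K_m/2.$$
For $m\notin\mathcal M$, take $\Xi_m=0$ instead. Put $\Xi_{m,k}(x)=\varepsilon bh\,\Xi_m(x/h-k)$, where $0<\varepsilon\le1/4$ is chosen below.

*The sequence.* Let $F$ be the distribution function of $f$. For a vector of signs $\tau=(\tau_k)$, let $T_m^\tau$ be the increasing map $(F-\tau_k\Xi_{m,k})^{-1}\circ F$ of $I_k$ onto itself for each $k$, and the identity elsewhere. It is nondecreasing in $x$ and in $\tau$. It carries the density $f$ into
$$f-\sum_k\tau_k\Xi_{m,k}'\le(1+\varepsilon)f.$$
It moves all points of $I_k$ in the same direction, so that
$$\int_{I_k}|T_m^\tau(x)-x|f(x)\,dx=\int\Xi_{m,k}\le\varepsilon bh^2t_m.\tag{3.10}$$

Let the $U_i$ be independent with density $f$. Independently of these and of each other, let $\tau_{m,k}(\cdot)$ be stationary Markov chains of fair signs, redrawn at each step with probability $1-e^{-1/L_m}$. Define
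$$Y_{-1}(i)=U_i,\qquad Y_m(i)=T_m^{\tau_m(i)}(Y_{m-1}(i)),\qquad X_i=\lim_mY_m(i).$$
Each $Y_m(i)$ has density $f$. By (3.10), the limit exists almost surely, and it also has density $f$. Each chain can be generated monotonically from independent uniform variables, and is therefore associated. Independent unions, nondecreasing maps and limits preserve association. Hence $\{X_i\}$ is associated and strictly stationary.

*The covariances.* Suppress the time $i$, and let $\mathcal F_m$ be generated by the signs $\tau_{l,k}$ with $l\ge m$. Then
$$E(X\mid\mathcal F_0)=EU+\sum_k\Delta_k,\qquad\Delta_k=E\big((X-U)1\{U\in I_k\}\mid\mathcal F_0\big),$$
and $\Delta_k$ depends only on the signs with second index $k$. The pair $(U,Y_{m-1})$ is independent of $\mathcal F_m$. Given $\mathcal F_m$, the density of $Y_{l-1}$ is at most $(1+\varepsilon)^{l-m}f$ for $l\ge m$. By (3.10), $E(\Delta_k\mid\mathcal F_m)$ therefore differs from a constant by at most
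$$\sum_{l\ge m}(5/4)^{l-m}\varepsilon bh^2t_l\le C\varepsilon h^2t_m.$$

Fix $k$, and condition on the set of indices $m$ for which $\tau_{m,k}$ is not redrawn between times $i$ and $i+n$. The means of $\Delta_k(i)$ and $\Delta_k(i+n)$ are unchanged. Their conditional covariance is the variance of the conditional expectation of $\Delta_k$ given the retained signs. This is zero if no sign is retained, and at most $C\varepsilon^2h^4t_m^2$ if $m$ is the least retained index.

The $X_i$ are independent given the chains, and $h^3t_m^2=L_m^{-\beta}$. Summing over $k$, we get
$$Cov(X_i,X_{i+n})\le C\varepsilon^2\sum_me^{-n/L_m}L_m^{-\beta}\le C\varepsilon^2n^{-\beta}.$$
Fix $\varepsilon$ so small that (A1) holds.

*The variance.* For $m\in\mathcal M$,
$$|E\tau_{m,k}g_k(Y_m)|=\Big|\int g_k\Xi_{m,k}'\Big|\ge\varepsilon bh^{1/2}K_m/2.$$
If $m$ is the largest element of $\mathcal M$, then $X=Y_m$. Otherwise let $m'$ be the next element. For every Lipschitz $v$ on $I$, (3.10) gives
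$$E|g_k(X)-g_k(Y_m)|\le2Bh^{1/2}\int_I|g-v|+h^{-3/2}\mathrm{Lip}(v)\sum_{l\ge m'}\varepsilon bh^2t_l.$$
Taking the infimum over $v$, we obtain
$$E|g_k(X)-g_k(Y_m)|\le C_1h^{1/2}K_{m'}.\tag{3.11}$$
With $\eta=\min(1/2,\varepsilon b/(4C_1))$, the numbers $d_{m,k}=E\tau_{m,k}g_k(X)$ satisfy $|d_{m,k}|\ge ch^{1/2}K_m$.

The conditional expectation of $g_k(X_i)-Eg_k(X_i)$ given the whole chain $\tau_{m,k}(\cdot)$ is $d_{m,k}\tau_{m,k}(i)$. The chains are independent, so Bessel's inequality gives
$$Var\,S_N(g_k)\ge\sum_{m\in\mathcal M}d_{m,k}^2\,Var\sum_{i\le N}\tau_{m,k}(i)\ge c\sum_{m\in\mathcal M}d_{m,k}^2\,N\min(N,L_m).\qquad∎$$

Restricting to sparse sets costs only a constant. Indeed, every finite set $\mathcal N$ of nonnegative integers has a sparse subset $\mathcal M$ with
$$\sum_{m\in\mathcal M}2^mK_m^2\ge\frac{\eta^2}4\sum_{m\in\mathcal N}2^mK_m^2.\tag{3.12}$$
To see this, take the largest element of each nonempty class $\{m\in\mathcal N:\eta^{\ell+1}<K_m\le\eta^\ell\}$. It carries at least the fraction $\eta^2/2$ of the sum over its class. Then keep either the even or the odd values of $\ell$.

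It remains to compute $K$ for particular wavelets. Put $r_\pm=(1\pm\sqrt3)/2$, and let $p\approx4.435$ be the positive solution of
$$r_+^{\,p}+|r_-|^p=4.\tag{3.13}$$

**Lemma 3.6** A Lipschitz scaling function has index 1. The Haar scaling function has index $1/2$. The Daubechies scaling function with four coefficients has index $1-1/p\approx0.775$.

**Proof:** The first assertion follows from $tK(1,\phi)\le K(t,\phi)\le t\,\mathrm{Lip}(\phi)$.

For $\phi=1_{[0,1]}$, ramps of width $\sqrt t$ give $K(t,\phi)\le C\sqrt t$. Integrating
$$1\le|\phi-v|(x)+|\phi-v|(-x)+2x\,\mathrm{Lip}(v)$$
over $0<x<\sqrt t$ gives $K(t,\phi)\ge\sqrt t$.

The Daubechies function is continuous, is supported on $[0,3]$, has $\phi(1)=r_+$, and satisfies
$$4\phi(x)=(1+\sqrt3)\phi(2x)+(3+\sqrt3)\phi(2x-1)+(3-\sqrt3)\phi(2x-2)+(1-\sqrt3)\phi(2x-3).$$
The sums $\sum_k\phi(x+k)$ and $\sum_kk\phi(x+k)$ are affine in $x$ (Daubechies (1992)). Hence, on $[0,1]$ and modulo affine functions,
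$$\phi(x+1)\equiv-2\phi(x),\quad\phi(x+2)\equiv\phi(x),\quad\phi\Big(\frac x2\Big)\equiv\frac{r_+}2\phi(x),\quad\phi\Big(\frac{1+x}2\Big)\equiv\frac{r_-}2\phi(x).$$
This self-similarity underlies the regularity results of Daubechies and Lagarias (1992).

Put $\omega(x)=\phi(x)-x\phi(1)$ on $[0,1]$, so that $\omega(1/2)=1/4$. On a dyadic interval $Q\subset[0,1]$ with left endpoint $x_Q$, the difference between $\phi$ and its chord is $|Q|r_Q\,\omega((x-x_Q)/|Q|)$. Here $r_{[0,1]}=1$, and passing to the left or right half multiplies $r_Q$ by $r_+$ or $r_-$. The chord slopes of the two halves differ from that of $Q$ by $\pm r_Q/2$.

By (3.13), $\pi(Q)=|Q|^2|r_Q|^p$ is the probability of visiting $Q$ when successive halves are chosen independently, the left one with probability $r_+^p/4>0.99$. Under this law, $\log|r_Q|$ is a random walk with positive drift. Fix $0<t\le1$ and put $\lambda=t^{-1/p}$.

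For the lower bound, consider the maximal dyadic intervals with $|r_Q|>\lambda$. They satisfy $|r_Q|\le2\lambda$, and $\sum\pi(Q)=1$ by the positive drift. Let $c_*>0$ be the $L_1$-distance from $\omega$ to the affine functions. If $\mathrm{Lip}(v)\le c_*\lambda/2$, then
$$\int_Q|\phi-v|\ge|Q|^2(c_*|r_Q|-\mathrm{Lip}(v))\ge c\lambda^{1-p}\pi(Q).$$
Hence $K(t,\phi)\ge c\min(\lambda^{1-p},t\lambda)=ct^{1-1/p}$.

For the upper bound, let $\mathcal S$ be the set of maximal dyadic intervals with $\sum_{Q'\supseteq Q}|r_{Q'}|>\lambda$. Put $\lambda_d=0.1(0.9)^d\lambda$, so that $\sum_{d\ge0}\lambda_d=\lambda$. For each $Q\in\mathcal S$ there is a $d\ge0$ such that the $d$th ancestor of $Q$ has $|r|>\lambda_d$. Thus $Q$ lies in a maximal interval $Q'$ with $|r_{Q'}|>\lambda_d$, and $|Q|\le2^{-d}|Q'|$. For given $d$ and $Q'$, the sum of $|Q|^2$ over these disjoint intervals is at most $2^{-d}|Q'|^2\le2^{-d}\lambda_d^{-p}\pi(Q')$. Since $(0.9)^p>1/2$,
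$$\sum_{Q\in\mathcal S}|Q|^2\le\sum_d2^{-d}\lambda_d^{-p}\le C\lambda^{-p}.$$

Choose $n\ge1$ with $2^{-n}\le\lambda^{-p}$. Partition $[0,1]$ into the members of $\mathcal S$ of length at least $2^{-n}$ and the remaining dyadic intervals of length $2^{-n}$. For each part $Q$, the sum of $|r|$ over its strict ancestors is at most $\lambda$. So $|r_Q|\le2\lambda$, and its chord slope is at most $r_++\lambda/2$ in modulus.

Interpolate $\phi$ linearly at the nodes of this partition and at their integer translates. The interpolant has Lipschitz constant $O(\lambda)$ and $L_1$-error at most $C\sum|Q|^2|r_Q|\le C\lambda^{1-p}$. Thus $K(t,\phi)\le Ct^{1-1/p}$. ∎

These lemmas lead to the two main results.

**Theorem 3.7:** Let $0<\alpha<2$, and assume (A2) and (A3) with $I_0=[0,1]$. There are constants $c,C$, depending only on $\alpha,C_0,b,B$, such that for every $g\in L_2[0,1]$,
$$c\,[g]_\alpha^2\le\sup_{\mathcal A(f)}\sup_{N\ge1}\frac{Var\,S_N(g)}N\le C\,[g]_\alpha^2.\tag{3.14}$$
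If $[g]_\alpha<\infty$, then $N^{-1/2}(S_N(g)-ES_N(g))$ has a normal limit law, possibly degenerate, for every strictly stationary sequence in $\mathcal A(f)$. If $[g]_\alpha=\infty$, there is such a sequence for which these variables are not tight.

**Proof:** We may assume that $g$ is not constant. The upper bound follows from Lemma 3.4(i), Lemma 3.3 with $J=L=1$, and (2.3). The lower bound follows from Lemma 3.5 with $h=1$ and (3.12) with $\mathcal N=\{m:2^m\le N\}$.

Suppose that $[g]_\alpha<\infty$, and let $v_m$ be the Lipschitz functions in the proof of Lemma 3.4. Lemma 3.3 gives
$$\sup_NN^{-1}Var\,S_N(g-v_m)\le C\sum_{l>m}2^lK_l^2\to0.$$
The limit variances given by (N2) for the $v_m$ therefore converge, and the central limit theorem passes to $g$.

Suppose that $[g]_\alpha=\infty$. For a finite sparse $\mathcal M$, the variables $g(X_i)$ of Lemma 3.5 are square integrable functions of $U_i$ and of a finite irreducible aperiodic Markov chain. They are uniformly mixing at a geometric rate, and so obey the central limit theorem with variance $\lim N^{-1}Var\,S_N(g)$ (Billingsley (1968), Theorem 20.1). By (3.9), this variance is at least $c\sum_{\mathcal M}2^mK_m^2$.

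We choose finite sparse sets $\mathcal M_r$ and integers $N_r$ recursively, starting from $\mathcal M_0=\emptyset$ and $N_0=1$. Every tail of $\sum2^mK_m^2$ diverges, and $K_m\to0$. By (3.12), we can extend $\mathcal M_{r-1}$ to a finite sparse $\mathcal M_r$ with limit variance at least $r^2$, adding only larger indices $m$ with $C_1K_m\le1/N_{r-1}$. Choose $N_r>N_{r-1}$ such that the sequence built from $\mathcal M_r$ satisfies
$$P\big(|S_{N_r}(g)-ES_{N_r}(g)|>r\sqrt{N_r}\big)\ge1/4.$$
Now build a sequence from $\bigcup\mathcal M_r$, using the same variables $U_i$ and the same chains. By (3.11), its sum $S_{N_r}(g)$ differs from the one just considered by at most 1 in $L_1$-norm. Tightness therefore fails. ∎

**Theorem 3.8:** Let $0<\alpha<2$, assume (A2) and (A3), and put $R=N2^{-3j/\beta}$. There are $j_1,c,C$, independent of $N$ and $j$, such that for $j\ge j_1$ and $R\ge1$,
$$\frac cR\sum_{n\le R}K(n^{-\beta/2},\phi)^2\le V(N,j)\le\frac CR\,[\phi]_\alpha^2.\tag{3.15}$$
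Thus the order $2^{3j/\beta}/N$ cannot be improved for any $\phi$, and it holds throughout this range if and only if $[\phi]_\alpha<\infty$. If $\phi$ has index $\theta>1/3$, then in the same range
$$V(N,j)\asymp\begin{cases}R^{-1},&\beta\theta>1,\\ R^{-1}\log(2R),&\beta\theta=1,\\ R^{-\beta\theta},&\beta\theta<1.\end{cases}\tag{3.16}$$
In particular, the Haar wavelet attains the order of a smooth wavelet exactly when $\alpha>1$. The Daubechies wavelet with four coefficients does so exactly when
$$\alpha>\alpha_0=\frac1{p-1}\approx0.291.$$

**Proof:** At most $2^j+2\delta+1$ consecutive indices $k$ contribute to (2.1). Split them into residue classes modulo $2\delta+2$. In each class, the functions $2^{j/2}g^{(m)}(2^jx-k)$ obtained from Lemma 3.4(ii) satisfy the hypotheses of Lemma 3.3 with
$$J=2^j,\qquad L=2^{3j/\beta},\qquad a_m=CK_m.$$
This proves the upper bound in (3.15). If $\phi$ has index $\theta>1/3$, choose $1/3<\rho<\min(\theta,1/\beta)$. The first inequality in (3.6) then gives
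$$V(N,j)\le CR^{-1}\sum_{2^m\le R}2^{m(1-\beta\theta)}+CR^{-\beta\theta},$$
which is the upper bound in (3.16). These upper bounds are uniform over densities satisfying (A2).

For large $j$, the interval $I_0$ contains at least $c2^j$ intervals $2^{-j}(I+k)$ with disjoint interiors. Apply Lemma 3.5 with $g=\phi$ and $h=2^{-j}$, choosing $\mathcal M$ by (3.12) in $\{m:2^m\le R\}$. Summing (3.9) over $k$ proves the lower bounds. The last assertions follow from Lemma 3.6. ∎

Let $\mathcal D_s$ be the class of densities satisfying (A2) with $\|f\|_{B^s_{2,q}}\le H$. Here $1\le q\le\infty$, and the Besov norm is defined by moduli of smoothness. Take $B$ and $H$ so large that some $C^\infty$ density $f_0$ supported in $[0,1]$ satisfies both bounds strictly.

**Corollary 3.9:** Let $0<\alpha<2$. Suppose that $\phi$ is bounded and has index $\theta>1/3$, that the kernel of $P_0$ reproduces polynomials of degree at most $r$, and that $0<s<r+1$. Then, as $N\to\infty$,
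$$\inf_{j\ge0}\ \sup_{f\in\mathcal D_s}\ \sup_{\mathcal A(f)}E\|\hat f_{N,j}-f\|_2^2\asymp\begin{cases}N^{-2s\beta/(2s\beta+3)},&\beta\theta>1,\\ (N/\log N)^{-2s\beta/(2s\beta+3)},&\beta\theta=1,\\ N^{-2s\beta\theta/(2s+3\theta)},&\beta\theta<1.\end{cases}$$
This applies to the Haar wavelet with $(r,\theta)=(0,1/2)$, and to the Daubechies wavelet with $(r,\theta)=(1,1-1/p)$.

**Proof:** The squared bias is $O(2^{-2js})$ uniformly on $\mathcal D_s$ (Härdle et al. (1998), Chapter 9). This order is attained. Indeed, $P_jf$ is the projection of $f$ on a fixed space of dimension $d\asymp2^j$. On an interval where $f_0$ is bounded away from zero, add to it $2d$ disjoint rescaled copies of a smooth function with integral zero, of width $c/d$ and height $cd^{-s}$, with random signs. For small $c$ the resulting densities lie in $\mathcal D_s$. The projection captures at most half of the sum of the squared norms of these copies, so the mean squared bias is at least a multiple of $d^{-2s}$.

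For $f=f_0$, $j\ge j_1$ and $R<1$, Lemma 3.5 with $\mathcal M=\{0\}$ gives $V(N,j)\ge c$. Levels with $j<j_1$ or $R<1$ thus have maximal risk bounded away from zero. For the remaining levels, minimize the sum of $2^{-2js}$ and (3.16). ∎

## 4 Remarks

Theorem 3.7 applies to unbounded and to nowhere differentiable functions. If $g$ is Hölder continuous of order $\theta$, then $K(t,g)=O(t^\theta)$, so $\theta>1/(1+\alpha)$ is sufficient. The function $x^{-a}$, $0<a<1/2$, has index $(1-a)/2$, as one sees by truncating it at $x=\sqrt t$ and by considering its mean oscillation on $[0,\sqrt t]$. In the setting of the theorem, its exact condition is $(1+\alpha)(1-a)>2$.

The lower bounds and the failure of tightness hold for every $\alpha>0$, but the upper bound in (3.14) is false for $\alpha>2$. To see this, let $L$ be a large integer and $h=C_0L^{-\beta}$. Divide time into blocks of length $L$, and mark each independently with probability $h$. With independent uniform $U_i$, put $X_i=1-h+hU_i$ in marked blocks and $X_i=(1-h)U_i$ elsewhere. This sequence is associated and has uniform marginals. Its covariances are $h(1-h)/4$ within a block and zero between blocks, so (A1) holds. For $g(x)=(1-(1-x)/h)_+$ we have $K(t,g)\le\min(h,t/h)$, and
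$$L^{-1}Var\,S_L(g)\ge ch^{1-1/\beta},\qquad[g]_\alpha^2\le Ch^{2-4/\beta}.$$
The ratio is unbounded as $L\to\infty$ when $\beta>3$.

We have not identified the exact class of functions for $\alpha\ge2$. In that case (A1) holds with every exponent below 2. The proof of Theorem 3.8 then gives $V(N,j)=O(2^{(1+\varepsilon)j}/N)$ for every $\varepsilon>0$ and every $\phi$ of index greater than $1/3$.

The results on the estimator concern the $L_2$-loss at a nonrandom level. They are worst-case statements, and the least favourable sequence may depend on $\phi$, $j$ and $N$.
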